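# LOCAL FENCHEL DUALITY AND THE GLOBAL SOLUTION OF RANDOMLY PERTURBED SEPARABLE PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a sum of $N$ arbitrary lower semicontinuous functions on the unit cube of $R^n$, coupled by a convex function of $m$ linear aggregates whose gradient has Lipschitz constant $L$. Each term receives random linear and quadratic perturbations of fixed size. For fixed $n$, local Fenchel duality is then exact at the global minimum with probability $1-O(NL^2)$, and this order is sharp. If also $m$ is fixed and $L=O(1/N)$, then with any prescribed probability less than one, $O(\log(1/\varepsilon))$ local dual problems yield a certified global minimum to accuracy $\varepsilon$. This number does not depend on $N$.

## INTRODUCTION

Duality is the principal means of breaking a large optimization problem into small ones. Consider the problem

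$$\text{minimize } F(x)=\sum_{i=1}^N f_i(x_i)+g(Ax),\qquad Ax=\sum_{i=1}^N A_ix_i, \tag{1}$$

where each block $x_i$ lies in $R^n$ and $g$ is convex on $R^m$. A price vector $y$ separates (1) into the $N$ problems of maximizing $y'A_ix_i-f_i(x_i)$. When the $f_i$ are not convex, there may be no price at which these problems produce a solution of (1).

Bertsekas (1978) introduced local conjugates of functions on manifolds and proved a Fenchel duality theorem for them. It requires the nonconvex term to satisfy a second order condition by itself, without help from the curvature of the other term. This is stronger than the usual sufficiency condition, and Bertsekas (1979) developed convexification procedures to enforce it. Moreover a local conjugate may have many branches. Two questions therefore remain. Does local duality apply at the global minimum of a large problem? If so, can the right branches be found efficiently?

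We answer both questions for randomly perturbed problems. The $f_i$ may be any lower semicontinuous functions with domain in the unit cube. We assume that $\|A_i\|\le1$ and that $\nabla g$ has Lipschitz constant $L$. The principal case is $g(s)=NG(s/N)$ with $G$ fixed, where $L=O(1/N)$.

In Section 3 we show that, after random linear and quadratic perturbations of size $\sigma$, local duality fails at the global minimum with probability at most $6N[(n+1)L/\sigma]^2$, whatever the value of $m$. For smooth functions on manifolds, the same bound applies to failure of the strengthened second order condition. In the principal case, with $G$ twice continuously differentiable and finitely many types of blocks, linear perturbations alone make the probability of a local duality gap tend to zero. We also treat equality coupling constraints under regularity assumptions.

In Section 4 we give a deterministic method that finds a global minimum to accuracy $\varepsilon$, together with a lower bound that certifies it. For fixed $m,n$ and failure probability $p$, the number of local dual problems solved is polynomial in $NL/(\sigma p)$ and linear in $\log(1/\varepsilon)$. In the principal case it does not depend on $N$. We assume that a single block can be optimized globally over a box, and we count these operations. The constants are large, and the method does not cover equality coupling constraints. Example 3 shows that for arbitrary blocks this last restriction is unavoidable.

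The ordinary duality gap of separable problems was estimated through the Shapley-Folkman lemma by Aubin and Ekeland (1976) and Bertsekas and Sandell (1982). Bonnans et al. (2023) obtained sharper estimates for smooth coupling, and Dey and Xu (2026) showed that the gap tends to zero under smoothness assumptions on the blocks. The associated algorithms have guarantees that stop at the level of the gap estimate; see also Udell and Boyd (2016) and Dubois-Taine et al. (2026). Our method attains any accuracy.

Local duality has been extended to nonsmooth functions under the hypothesis of variational convexity (Rockafellar, 2019). The usual second order condition is generic (Spingarn and Rockafellar, 1979; Drusvyatskiy, Ioffe and Lewis, 2016), but the strengthened one fails on open sets of data, as Example 1 shows. The closest algorithmic results concern binary problems with random data (Beier and Vöcking, 2004, 2006; Dey, Dubey and Molinaro, 2023). They rely on the discreteness of the feasible set.

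Throughout, vectors are columns, a prime denotes transposition, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the induced matrix norm. We write $S(x;\delta)$ for the open sphere with center $x$ and radius $\delta$, vol for Lebesgue measure, $g^*$ for the convex conjugate of $g$, and $F^*$ for the optimal value of (1). A box is a product of compact intervals, and its side is its longest edge.

## 2. GROWTH OF A PERTURBED FUNCTION AT ITS MINIMUM

Call $H:R^n\to(-\infty,+\infty]$ *admissible* if it is lower semicontinuous, is finite somewhere, and equals $+\infty$ outside $[0,1]^n$. For $a\in R$ and $\xi\in R^n$ put

$$H_{a,\xi}(x)=H(x)+\tfrac a2|x|^2-\xi'x .$$

**Definition 1:** Suppose $H_{a,\xi}$ has a unique minimum point $\hat x$. The *global modulus* $\gamma(a,\xi)$ is the infimum over $x\ne\hat x$ of

$$2[H_{a,\xi}(x)-H_{a,\xi}(\hat x)]/|x-\hat x|^2,$$

and the *local modulus* $\rho(a,\xi)$ is the lower limit of this ratio as $x\to\hat x$. If the minimum point is not unique, both moduli are zero.

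Both moduli are Borel functions. Let $\psi_a(\xi)=-\min_x H_{a,\xi}(x)$. This is a real valued convex function, and $\partial\psi_a(\xi)$ is the convex hull of the minimum points. We use three standard facts (Rockafellar and Wets, 1998, Chapters 12 and 13; Federer, 1969, 3.1.8 and 3.2.3).

(a) For $t>0$, every vector is uniquely of the form $u+tv$ with $v\in\partial\psi_a(u)$. As functions of that vector, $u$ and $tv$ are Lipschitz continuous gradients of convex functions.

(b) Almost every $\xi$ is *regular* (Alexandrov's theorem). This means that there is a symmetric positive semidefinite $Q$ such that all subgradients at $\xi+\eta$ equal $\nabla\psi_a(\xi)+Q\eta+o(|\eta|)$.

(c) If a map is Lipschitz on a measurable set, or differentiable relative to the set at each of its points, then the integral of its absolute Jacobian determinant is the volume of its image counted with multiplicity.

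At a regular point we have

$$\rho(a,\xi)\ge 1/\|Q\|. \tag{2}$$

Indeed, if $c>\|Q\|$, then $\psi_a(\xi+\eta)\le\psi_a(\xi)+\eta'\hat x+c|\eta|^2/2$ for small $\eta$. Since $H_{a,\xi}(x)\ge\eta'x-\psi_a(\xi+\eta)$, the choice $\eta=(x-\hat x)/c$ gives $H_{a,\xi}(x)\ge H_{a,\xi}(\hat x)+|x-\hat x|^2/(2c)$ for $x$ near $\hat x$.

Part 1) of the next proposition is a continuous form of the isolation lemma of Mulmuley, Vazirani and Vazirani (1987). It is related to estimates by touching paraboloids (Caffarelli and Cabré, 1995). Part 2) gains a second power of $\theta$, which will allow us to treat all $N$ blocks at once.

**Proposition 1:** Let $H$ be admissible and let $\sigma,\theta>0$.

1) If $a$ is fixed and $\xi$ is uniform on $[0,\sigma]^n$, then $P(\gamma\le\theta)\le n\theta/\sigma$.

2) If $(a,\xi)$ is uniform on $[0,\sigma]^{n+1}$, then $P(\rho\le\theta)\le6[(n+1)\theta/\sigma]^2$.

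**Proof:** The bounds are continuous in $\theta$, so it suffices to treat the events $\gamma<\theta$ and $\rho<\theta$.

1) Write $\xi=u+\theta v$ with $v\in\partial\psi_{a-\theta}(u)$. If $\psi_{a-\theta}$ is differentiable at $u$, then $v$ minimizes

$$H_{a-\theta,u}(x)=H_{a,\xi}(x)-\tfrac\theta2|x-v|^2+\text{constant},$$

and hence $\gamma\ge\theta$. Thus $u$ maps the set $\{\gamma<\theta\}$ into a null set. By (c), $\nabla u$ is singular almost everywhere on $\{\gamma<\theta\}$. There the positive semidefinite matrix $\theta\nabla v=I-\nabla u$ has trace at least one. Its trace is nonnegative almost everywhere, so

$$P(\gamma<\theta)\le\theta\sum_{j=1}^nE\left[\frac{\partial v_j}{\partial\xi_j}\right]\le\frac{n\theta}\sigma .$$

The last step follows by integrating first over $\xi_j$, since $0\le v_j\le1$.

2) Let $K$ be the integer part of $\sigma/[(n+1)\theta]$. Define

$$D=\{(a,\xi)\in[0,\sigma]^{n+1}\mid\rho<\theta\},$$

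$$D_k=\{(a,\xi)\in[0,\sigma+K\theta]^{n+1}\mid k\theta\le\rho<(k+1)\theta\}.$$

We claim that

$$\text{vol}\,D_k\ge(k+1)\,\text{vol}\,D,\qquad k=0,\dots,K. \tag{3}$$

This is clear for $k=0$. Let $k\ge1$ and $t=k\theta$, and fix $a\in[0,\sigma]$. Let $U$ be a Borel set of regular points having full measure in the section of $D$ at $a$. For $\xi\in U$ and $\hat x=\nabla\psi_a(\xi)$,

$$H_{a+t,\,\xi+t\hat x}(x)=H_{a,\xi}(x)+\tfrac t2|x-\hat x|^2+\text{constant}.$$

The minimum point is unchanged, and the local modulus increases by exactly $t$. Hence the set $U_t=\{\xi+t\nabla\psi_a(\xi)\mid\xi\in U\}$ lies in the section of $D_k$ at $a+t$.

Now $U_t=u^{-1}(U)$, where $u$ is the map in (a). Almost everywhere on $U_t$ we have $\nabla u=(I+tQ)^{-1}$, and $\|Q\|>1/\theta$ by (2). Therefore $\det\nabla u\le1/(k+1)$, and (c) gives $\text{vol}\,U_t\ge(k+1)\,\text{vol}\,U$. Integration over $a$ proves (3).

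The sets $D_k$ are disjoint. Summing (3) gives

$$\tfrac12(K+1)^2\,\text{vol}\,D\le(\sigma+K\theta)^{n+1}\le e\,\sigma^{n+1}.$$

Since $K+1\ge\sigma/[(n+1)\theta]$ and $2e<6$, the result follows. Q.E.D.

We now state our assumptions on problem (1).

A1) We have $\|A_i\|\le1$ and

$$f_i(x_i)=f_i^0(x_i)+\tfrac{a_i}2|x_i|^2-\xi_i'x_i,$$

where $f_i^0$ is admissible. The data $f_i^0,A_i,g$ are deterministic, and the $\xi_i$ are independent and uniform on $[0,\sigma]^n$. In the *linear model*, $a_i=0$. In the *quadratic model*, the $a_i$ are uniform on $[0,\sigma]$ and independent of each other and of the $\xi_i$.

A2) The function $g:R^m\to R$ is convex, and $\nabla g$ has Lipschitz constant $L>0$.

The position of the interval $[0,\sigma]$ is immaterial, since a shift can be absorbed in $f_i^0$. In particular the results hold equally when all $a_i$ are negative.

Fix $i$ and condition on the perturbations of the other blocks. Put

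$$W_i(x_i)=\min_{x_j,\ j\ne i}\Big\{\sum_{j\ne i}f_j(x_j)+g(Ax)\Big\}.$$

Proposition 1 applies to the admissible function $H=f_i^0+W_i$. Denote the resulting moduli by $\gamma_i$ and $\rho_i$. Almost surely all $\gamma_i$ are positive. Problem (1) then has a unique solution $\hat x$, and

$$F(x)\ge F^*+\tfrac{\gamma_i}2|x_i-\hat x_i|^2\qquad\forall x,\ i. \tag{4}$$

The same inequality holds with any $c<\rho_i$ in place of $\gamma_i$, provided $x_i$ is close enough to $\hat x_i$. These conclusions require only that $g$ be lower semicontinuous and that $F$ be finite somewhere.

## 3. EXACTNESS OF LOCAL FENCHEL DUALITY

For $B\subset R^n$ define the local conjugate

$$\phi_i(y;B)=\sup_{x_i\in B}\{y'A_ix_i-f_i(x_i)\}.$$

**Definition 2:** Local duality is *exact* if for some $\delta>0$

$$F^*=-\min_y\Big\{\sum_{i=1}^N\phi_i[y;S(\hat x_i;\delta)]+g^*(-y)\Big\}. \tag{5}$$

As in Bertsekas (1978), the radius $\delta$ may depend on the problem.

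Let $\hat y=-\nabla g(A\hat x)$ and consider the condition

$$\hat x_i\text{ is a local minimum of }f_i(x_i)-\hat y'A_ix_i,\qquad i=1,\dots,N. \tag{6}$$

The expression in braces in (5) is at least $-F^*$, as one sees by evaluating the suprema at $\hat x_i$ and $A\hat x$. Under (6) it equals $-F^*$ at $y=\hat y$ for small $\delta$. Thus (6) implies (5), and the spheres may be replaced by any smaller sets containing the $\hat x_i$.

**Proposition 2:** Assume A1) and A2) in the quadratic model. With probability at least

$$1-6N[(n+1)L/\sigma]^2$$

the following statements hold.

1) Condition (6) is satisfied with strict local minima, local duality is exact, and $\hat y$ attains the minimum in (5).

2) Suppose that near $\hat x_i$ the function $f_i$ is a $C^2$ function restricted to a manifold $h_i(x_i)=0$, where $h_i$ is $C^2$ with linearly independent gradients. Then $f_i$ is $h_i$-locally convex at $\hat x_i$ in the sense of Bertsekas (1978). More precisely, there is a vector $\lambda_i$ such that

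$$\nabla f_i(\hat x_i)+\nabla h_i(\hat x_i)\lambda_i=A_i'\hat y, \tag{7}$$

and the matrix $\Lambda_i=\nabla^2f_i(\hat x_i)+\sum_l\lambda_{il}\nabla^2h_{il}(\hat x_i)$ is positive definite on the tangent space.

**Proof:** By Proposition 1, with the stated probability $\rho_i>L$ for all $i$. Choose $c$ with $L<c<\min_i\rho_i$. If $x$ differs from $\hat x$ only in block $i$, then A2) gives

$$F(x)-F^*\le f_i(x_i)-f_i(\hat x_i)-\hat y'A_i(x_i-\hat x_i)+\tfrac L2|x_i-\hat x_i|^2. \tag{8}$$

Hence, for $x_i$ near $\hat x_i$,

$$f_i(x_i)-\hat y'A_ix_i\ge f_i(\hat x_i)-\hat y'A_i\hat x_i+\tfrac{c-L}2|x_i-\hat x_i|^2 .$$

This proves 1). For 2), apply the first and second order necessary conditions on the manifold to the difference of the two sides. They give (7), and $z'\Lambda_iz\ge(c-L)|z|^2$ for every tangent vector $z$. Q.E.D.

**Example 1:** Let $n=1$, $m=N$, $Ax=x$ and $g(s)=L|s|^2/2$, with $L\le\sigma/2$. Let $f_i^0(x)=-\sigma x^2/4+\sigma x/2$ on $[0,1]$. The blocks are independent, and each has the form $f_i(x)=\alpha x^2/2-\zeta x$ with $\alpha,\zeta$ uniform on $[-\sigma/2,\sigma/2]$.

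If $-L<\alpha<0$ and $0<\zeta<\alpha+L$, then $\hat x_i=\zeta/(\alpha+L)$ is interior and $f_i$ is strictly concave. Every chord across $\hat x_i$ lies below $f_i(\hat x_i)$, so (5) fails for every $\delta$. Local duality therefore fails with probability at least

$$1-[1-L^2/(2\sigma^2)]^N,$$

and the dependence on $N,L,\sigma$ in Proposition 2 is sharp.

If $\alpha<0$ and $0<\zeta-\alpha/2<L$, the convexified block has a unique solution, which is interior, and the ordinary duality gap is positive. Some block is of this kind with probability $1-[1-L/(2\sigma)]^N$. Thus for $\sigma/N\ll L\ll\sigma/\sqrt N$, ordinary duality fails and local duality is exact, both with probability tending to one.

The quadratic perturbation makes Proposition 2 uniform over all admissible functions. It can be omitted when the functions do not change with $N$.

**Proposition 3:** Consider a sequence of problems satisfying A1) and A2) in the linear model, with $N\to\infty$ and $n,\sigma$ fixed. Suppose that all $f_i^0$ belong to a fixed finite family and that each $g$ is $C^2$. Suppose also that $NL$ and $\max\{|\nabla g(Ax)|\mid x\in[0,1]^{nN}\}$ remain bounded. Then (6) holds, and local duality is exact, with probability tending to one.

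**Proof:** We may assume $L<1$. Fix $i$. For $0\le t<1$ let $Z_t$ be the set of vectors $z=\pi+x$ such that $x$ minimizes

$$f_i^0(u)-\pi'u+\tfrac t2|u-x|^2$$

over $u\in R^n$. Such an $x$ is the unique minimum point of $f_i^0(u)+|u|^2/2-z'u$. Hence $z$ determines $x$ and $\pi$, independently of $t$. The sets $Z_t$ are closed and decrease to $Z_0$ as $t\downarrow0$. For any fixed $r$ it follows that

$$\omega(t)=\text{vol}\,[(Z_t\setminus Z_0)\cap S(0;r)]\to0\qquad\text{as }t\downarrow0. \tag{9}$$

Condition on the other perturbations and regard $\hat x$ as a function of $\xi_i$, defined where the solution is unique. Put

$$v=A_i'\nabla g(A\hat x),\qquad\pi=\xi_i-v,\qquad z=\pi+\hat x_i .$$

Our assumptions give $|z|<r$ for a constant $r$, and (8) gives $z\in Z_L$. Let $U$ be the set of $\xi_i\in[0,\sigma]^n$ for which block $i$ violates (6). On $U$ we have $z\notin Z_0$, and also $\rho_i\le L$ by the proof of Proposition 2.

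The map $\xi_i\mapsto z$ is one-to-one. Indeed $z$ determines $\hat x_i$ and $\pi$. The other blocks form the unique solution of the problem defining $W_i(\hat x_i)$, which does not involve $\xi_i$. So $v$ is determined, and hence so is $\xi_i$.

We next bound the Jacobian of this map. The function $-F^*$ is convex in $(\xi_1,\dots,\xi_N)$ and has gradient $\hat x$. By Alexandrov's theorem and Fubini's theorem we may confine attention to its regular points. Let $Q$ and $V$ be the derivatives of $\hat x_i$ and $v$ with respect to $\xi_i$. Since $Q$ is a diagonal block of a positive semidefinite matrix, $Q\eta=0$ implies that all blocks of $\hat x$ have zero derivative in the direction $\eta$. It then implies $V\eta=0$.

Keeping the other blocks fixed in the definition of $W_i$ shows that

$$W_i(u)\le W_i(\hat x_i)+v'(u-\hat x_i)+\tfrac L2|u-\hat x_i|^2 .$$

Write this for two values of $\xi_i$, each time taking for $u$ the other solution, and add. The differences satisfy $(\Delta v)'\Delta\hat x_i\le L|\Delta\hat x_i|^2$. Hence $\eta'QV\eta\le L|Q\eta|^2$ for all $\eta$.

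Let $Q_1,V_1$ be the compressions of $Q,V$ to the range of $Q$. The derivative $I+Q-V$ of $z$ is the identity on the null space of $Q$, so its determinant is $\det(I+Q_1-V_1)$. The symmetric part of $Q_1(I+Q_1-V_1)$ is at least $Q_1+(1-L)Q_1^2$. Adding a skew symmetric matrix to a positive definite one cannot decrease the determinant. Using (2) and $\rho_i\le L$, we obtain almost everywhere on $U$

$$\det(I+Q-V)\ge\det[I+(1-L)Q_1]\ge1+(1-L)\|Q\|\ge1/L .$$

By (c), $\text{vol}\,U\le L\omega(L)$. Thus (6) fails with probability at most $NL\sigma^{-n}\max\omega(L)$, where the maximum is over the finite family. Since $L\to0$, this tends to zero by (9). Q.E.D.

Consider next the problem

$$\text{minimize }\sum_{i=1}^Nf_i(x_i)\qquad\text{subject to }Ax=b. \tag{10}$$

Assume that it is feasible and that each $f_i^0$ is a $C^2$ function restricted to a compact manifold $h_i=0$ as in Proposition 2. Here $g$ is the indicator function of $b$, and $g^*(-y)=-b'y$. Let $P_j$ be the orthogonal projection on the tangent space at $\hat x_j$. For fixed $\beta,M>0$ consider the following conditions at the solution.

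B1) For every $i$, all eigenvalues of $C_i=\sum_{j\ne i}A_jP_jA_j'$ are at least $\beta$. The constraints of (10) are then regular, and there are unique multipliers $\hat y,\lambda_i$ satisfying (7).

B2) For every $j$ and every tangent vector $z$ at $\hat x_j$, we have $z'\Lambda_jz\le M|z|^2$.

Given a unit tangent vector $z_i$ at $\hat x_i$, put $z_j=-P_jA_j'C_i^{-1}A_iz_i$ for $j\ne i$. Then $Az=0$ and $\sum_{j\ne i}|z_j|^2\le1/\beta$. By regularity there is a feasible curve $x(t)$ through $\hat x$ with velocity $z$. Along it the cost is $F^*+\frac{t^2}2\sum_jz_j'\Lambda_jz_j+o(t^2)$. Consequently

$$\rho_i\le z_i'\Lambda_iz_i+M/\beta .$$

If all $\rho_i$ exceed $M/\beta$, every $\Lambda_i$ is positive definite on its tangent space, and (6) and (5) follow. Proposition 1 now yields the following.

**Proposition 4:** Consider problem (10) under the smoothness assumptions above and A1) in the quadratic model. Outside an event of probability at most $6N[(n+1)M/(\beta\sigma)]^2$, conditions B1) and B2) imply that every $f_i$ is $h_i$-locally convex at $\hat x_i$ and that local duality is exact.

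When $\beta$ is proportional to $N$ and $M,n,\sigma$ are fixed, the exceptional probability is again $O(1/N)$.

## 4. GLOBAL SOLUTION BY MEANS OF LOCAL DUAL PROBLEMS

We return to assumptions A1) and A2) and show how to locate $\hat x$. A *response* of block $i$ to a price $y$ and a box $B$ consists of the value $\phi_i(y;B)$ and, if this is finite, a point attaining it. Put $f(x)=\sum_if_i(x_i)$ and

$$\kappa=(m+1)nL .$$

Partition the blocks into groups, and restrict each group to a finite union of boxes. Let $Y$ be the resulting product set, and assume that $f$ is finite somewhere on $Y$. We say that $Y$ has *width* $w>0$ if the contribution of each group to $Ax$ ranges over a set of diameter at most $\sqrt n\,w$. For example, a product of boxes of side at most $w$ has width $w$, with each block forming its own group. Define

$$\Phi(y)=\max_{x\in Y}\{y'Ax-f(x)\},\qquad q(y)=-\Phi(y)-g^*(-y).$$

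The *local dual problem* is to maximize the concave function $q$ over $R^m$. Every value of $q$ is a lower bound for $F$ on $Y$. By *solving* this problem at width $w$ we mean finding $y$ and $\tilde x\in Y$ such that

$$F(\tilde x)\le q(y)+\kappa w^2. \tag{11}$$

The next proposition combines standard arguments. For the rounding, compare Bonnans et al. (2023).

**Proposition 5:** Let $Y$ have width $w$.

1) A pair satisfying (11) exists.

2) If $g-\mu|\cdot|^2/2$ is convex for a known $\mu>0$, such a pair can be found from $O(m^2\log(2NL/\mu))$ evaluations of $\Phi$ with maximizing points. The remaining computations involve only $g$, the $A_i$, and the responses obtained.

**Proof:** 1) By Fenchel's theorem (Rockafellar, 1970, Theorem 31.1), there are a price $y$, points $x^t\in Y$ and convex weights $\alpha_t$ such that

$$\sum_t\alpha_tf(x^t)+g\Big(\sum_t\alpha_tAx^t\Big)\le q(y)+nLw^2. \tag{12}$$

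For each group consider the finite subset of $R^{m+1}$ formed by its contributions to the vectors $(Ax^t,f(x^t))$. By the Shapley-Folkman lemma, $\sum_t\alpha_t(Ax^t,f(x^t))$ is a sum of points from the convex hulls of these sets, all but at most $m+1$ of which lie in the sets themselves.

Choose the exceptional groups independently at random according to their convex weights. This gives a random point of $Y$ for which the means of $f$ and $Ax$ are unchanged. The total variance of $Ax$ is at most $(m+1)nw^2/2$. By A2), the mean of $F$ exceeds the left side of (12) by at most $(m+1)nLw^2/4$. Some outcome therefore satisfies (11).

2) Let $\Delta=N\sqrt n\,w$, which bounds the diameter of $AY$, and choose $s_0\in AY$. On the closed sphere of radius $L\Delta$ about $-\nabla g(s_0)$, the subgradients of $-q$ have norm at most $\Delta+L\Delta/\mu$. Thus $q$ varies there by at most $4L^2\Delta^2/\mu$.

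The ellipsoid method, or bisection if $m=1$, reduces the error to a fraction $\eta$ of this variation in $O(m^2\log(1/\eta))$ steps (Nemirovsky and Yudin, 1983). Run it with $\eta=\mu/(4N^2L)$, so that the error is at most $nLw^2$.

Let $x^t$ be the maximizing points encountered. The same run is valid for the problem in which $Y$ is replaced by $\{x^t\}$. The dual solution of that problem is $-\nabla g(s)$ for some $s$ in the convex hull of $AY$, so it lies in the sphere. Hence the best price visited, together with the weights minimizing the left side of (12), satisfies (12). Now round as in part 1). Q.E.D.

Our method uses the subdivision of Falk and Soland (1969), range reduction by prices (Ryoo and Sahinidis, 1996), and the idea of a core from knapsack algorithms (Balas and Zemel, 1980). We first describe its inner procedure.

Let $B=B_1\times\dots\times B_N$ be a product of boxes of side at most $w$, and let $0<\delta\le w$. Suppose all boxes have side at most $\delta$, except possibly those in a set $J$ of $\nu$ blocks, called the *core*.

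**Procedure M:** If $\nu=0$, solve the local dual problem on $B$ at width $\delta$.

Otherwise cut each $B_i$, $i\in J$, into at most $\lceil2\nu w/\delta\rceil^n$ cells of side at most $\delta/(2\nu)$. Label a cell with center $c$ by a point nearest to $A_ic$ in the lattice $[\delta/(2\nu\sqrt m)]Z^m$. For each possible sum $s$ of $\nu$ labels, let $Y_s$ be the set of $x\in B$ whose core blocks lie in cells with labels adding to $s$.

On $Y_s$ we have $|\sum_{i\in J}A_ix_i-s|\le\sqrt n\,\delta/2$. Thus $Y_s$ has width $\delta$ when the core is treated as one group. Solve the local dual problem on each $Y_s$ on which $f$ is somewhere finite. Return the least of the lower bounds, denoted $\ell$, and the best point $x$ found. If there is no such $Y_s$, return $\ell=+\infty$.

Since the sets $Y_s$ cover $B$, whenever $\ell$ is finite we have

$$\ell\le\min_BF\le F(x)\le\ell+\kappa\delta^2. \tag{13}$$

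All label sums lie within $\nu\sqrt n\,w$ of a fixed point. For $\nu\ge1$ the number of dual problems is therefore at most

$$(5\sqrt{mn}\,\nu^2w/\delta)^m. \tag{14}$$

The function $\Phi$ for $Y_s$ is evaluated by dynamic programming over the core blocks, with the partial sum of labels as the state. This requires one response for each cell and one for each block outside the core.

**The method** starts with $B_i=[0,1]^n$. In round $k=0,1,\dots$ set $\delta=2^{-k}$, and let $w$ be the largest of $\delta$ and the sides of the $B_i$.

*Step 1.* Solve the local dual problem on $B$ at width $w$, obtaining $y$ and $\tilde x$. Define

$$r_i(x_i)=\phi_i(y;B_i)-y'A_ix_i+f_i(x_i).$$

*Step 2.* Cut each $B_i$ into at most $\lceil4w/\delta\rceil^n$ boxes of side at most $\delta/4$. Keep those on which $\min r_i\le\kappa w^2$, and replace $B_i$ by the smallest box containing them. Let $J$ consist of the blocks whose boxes still have side greater than $\delta$.

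*Step 3.* Apply Procedure M to $B$, obtaining $\ell^k$ and $x^k$. Stop if $\kappa\delta^2\le\varepsilon$.

*Step 4.* For each $i\in J$ and each coordinate, cut $B_i$ along that coordinate into at most $\lceil w/\delta\rceil$ slabs of thickness at most $\delta$. For each slab, apply Procedure M with the slab in place of $B_i$. Discard the slab if its lower bound exceeds $F(x^k)$. Finally, shrink each of these coordinate ranges to the smallest interval containing its remaining slabs.

The method does not use $\sigma$ or any modulus of growth.

**Proposition 6:** Assume A1) and A2), in either model.

1) For every outcome of the perturbations, the method terminates with

$$\ell^k\le F^*\le F(x^k)\le\ell^k+\varepsilon .$$

2) Let $0<p<1$ and put

$$\tau=1+\frac{(m+1)n^2NL}{\sigma p}.$$

With probability at least $1-p$, simultaneously for all $\varepsilon>0$, the number of local dual problems solved is at most

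$$C\tau^{7m}\log(2+L/\varepsilon).$$

If $g$ is strongly convex with known modulus $\mu$, then on the same event the total number of responses is at most

$$CN\tau^{7m+3n}\log(2NL/\mu)\log(2+L/\varepsilon).$$

The constant $C$ depends only on $m$ and $n$.

3) If the stopping test is omitted, the boxes almost surely shrink to $\hat x$. When (6) holds, the dual problem of Step 1 has optimal value exactly $F^*$ from some round on.

**Proof:** 1) We show that $B$ always contains every solution of (1). Suppose this holds at the start of a round. For $x\in B$,

$$F(x)=q(y)+\sum_ir_i(x_i)+\Gamma(Ax),\qquad\Gamma(s)=g(s)+g^*(-y)+y's, \tag{15}$$

where $r_i(x_i)\ge0$ and $\Gamma\ge0$. By (11), every solution has $r_i(x_i)\le\kappa w^2$ and survives Step 2. A slab containing a block of a solution has lower bound at most $F^*$, so it survives Step 4. The assertion now follows from (13).

2) We bound $w/\delta$ and the size of the core, uniformly over all rounds. Let $\gamma=\min_i\gamma_i$.

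By (13), a slab that survives Step 4 contains the block $x_i$ of a point with $F(x)\le F^*+2\kappa\delta^2$. By (4), $|x_i-\hat x_i|\le2\delta\sqrt{\kappa/\gamma}$. At the end of the round every box therefore has side at most $2\delta+4\delta\sqrt{\kappa/\gamma}$. Since $\delta$ is then halved, and $w=\delta$ in round 0, every round satisfies

$$w/\delta\le4+8\sqrt{\kappa/\gamma}. \tag{16}$$

Now let $i\in J$. By Step 2, the box $B_i$ of Step 1 contains two points with $r_i\le\kappa w^2$ that are more than $\delta/2$ apart. One of them, say $x_i$, satisfies $|x_i-\hat x_i|>\delta/4$. Let $x$ be obtained from $\tilde x$ by substituting this block.

The function $\Gamma$ is nonnegative on $R^m$ and its gradient has Lipschitz constant $L$. Hence $|\nabla\Gamma|^2\le2L\Gamma$, and so

$$\Gamma(s+d)\le2\Gamma(s)+L|d|^2 .$$

By (11) and (15), $\sum_jr_j(\tilde x_j)+\Gamma(A\tilde x)\le\kappa w^2$. Since $|Ax-A\tilde x|^2\le nw^2$ and $q(y)\le F^*$, it follows that

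$$F(x)\le q(y)+3\kappa w^2+nLw^2\le F^*+4\kappa w^2 .$$

Comparison with (4) gives

$$\gamma_i\le128\,\kappa\,(w/\delta)^2\qquad\forall i\in J. \tag{17}$$

By part 1) of Proposition 1, with probability at least $1-p/2$ we have $\gamma\ge\sigma p/(2nN)$. Then $\kappa/\gamma\le2\tau$, and (16) gives $w/\delta\le16\sqrt\tau$. By (17), every core is contained in the single set

$$\{i\mid\gamma_i\le2^{15}\kappa\tau\}.$$

By Proposition 1 again, the expected size of this set is at most $2^{15}\kappa\tau nN/\sigma\le2^{15}\tau^2p$. Markov's inequality bounds its size by $2^{16}\tau^2$ with probability at least $1-p/2$. Thus, with probability at least $1-p$, all rounds satisfy

$$w/\delta\le16\sqrt\tau,\qquad\nu\le2^{16}\tau^2 .$$

On this event a round calls Procedure M at most $1+\nu n\lceil w/\delta\rceil=O(\tau^{5/2})$ times. By (14), each call solves $O(\tau^{9m/2})$ dual problems. This gives $O(\tau^{7m})$ dual problems in each of $O(\log(2+L/\varepsilon))$ rounds. Step 2 and each evaluation of $\Phi$ require $O(N\tau^{5n/2})$ responses. Part 2) of Proposition 5 now gives the second bound.

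3) Almost surely $\gamma>0$, so the sides tend to zero by (16). The boxes contain $\hat x$, and the conclusion follows from the remark after (6). Q.E.D.

For fixed $m,n,\sigma,p$, with $L$ and $\mu$ of order $1/N$, the method thus needs $O(N\log N\log(1/\varepsilon))$ responses. A single evaluation of the ordinary dual function already needs $N$.

Two examples explain the hypotheses.

**Example 2:** Let $m=n=1$, $A_i=1$ and $g(s)=(s-b)^2/(2N)$. Let $f_i$ be the unperturbed indicator function of $\{0,c_i\}$, where $b$ and $c_i\in[0,1]$ are rational with common denominator $D$. Then $F^*=0$ if some subset of the $c_i$ adds to $b$, and $F^*\ge1/(2ND^2)$ otherwise. Without perturbation, therefore, solving (1) in time polynomial in the input length and $\log(1/\varepsilon)$ is NP-hard, even when $L=1/N$ and responses are trivial to compute.

**Example 3:** Let $N=2$, $n=m$, $\sigma=1$, $Ax=x_1-x_2$ and $g(s)=L|s|^2/2$, with $L\ge12m$. Let $K$ be the integer part of $\sqrt{L/(12m)}$. Let $f_i^0$ be the indicator function of a nonempty subset $U_i$ of the grid $\{0,1/K,\dots,1\}^m$.

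The perturbation of each block lies between $-m$ and $m/2$. Hence $F^*\le m$ if $U_1$ meets $U_2$, while $F(x)\ge4m$ whenever $x_1\ne x_2$. A solution of accuracy 1 therefore decides whether the two sets meet.

Once the perturbations are known, a response can be described by $O(m\log L)$ bits. Every randomized protocol that decides, with probability at least $2/3$, whether two separately held subsets of a $D$-element set meet must exchange $\Omega(D)$ bits (Kalyanasundaram and Schnitger, 1992). Here $D=(K+1)^m$. Thus any method that learns the blocks only through responses, and succeeds with probability at least $2/3$ for all $U_1,U_2$, must allow for

$$\Omega\left(\frac{[L/(12m)]^{m/2}}{m\log L}\right)$$

responses. For $n=m$, the exponent of $\tau$ in the response bound of Proposition 6 is therefore optimal up to a constant factor.

If the coupling is replaced by the constraint $x_1=x_2$, the same argument applies with $K$ arbitrarily large. No bound on the number of responses is then possible for arbitrary admissible blocks.
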